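# How many latent groups can be recovered in polynomial time? Sharp bounds for generalized linear longitudinal data models with unit-specific slopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the computing time needed to recover latent groups in generalized linear longitudinal data models with $N$ units, $T$ periods, $S$ groups and $p\ge2$ unit-specific slopes. We assume independent outcomes, bounded indices, one factor per group, a factor Gram matrix with bounded eigenvalues, and design and identification conditions with fixed constants. If $p=o(T)$, $\log N=o(T^{1/3})$ and all group sizes diverge, we recover every membership in time $\min(p,S)^{O(S)}(NT)^{O(1)}$, with probability approaching one. Under the randomized exponential time hypothesis, the order of the exponent is optimal over this class for normal, logit and Poisson outcomes, even if a small fixed share of the units may be misclassified. The largest number of groups that polynomial time can accommodate is therefore of order $\log NT$ when $p$ is fixed, and of order $\log NT/\log\log NT$ when $p\ge S$.

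**Keywords:** Clustering; Computational lower bound; Factor analysis; Generalized linear models; Heterogeneous slopes.

## 1 Introduction

Consistency theorems for clustering usually describe a global optimizer, whereas applications rely on local search. This is the situation for the grouped fixed effects estimator of Bonhomme and Manresa (2015). It is also the situation for Ando and Bai (2022), whose generalized linear model has group-specific factors and slopes that vary freely across units. With $S$ groups and $p$ regressors, both fixed, they establish that the likelihood maximizer estimates the factors and memberships consistently. Their algorithm is only guaranteed to converge locally. They mention two extensions, a growing number of groups (their Remark 2) and a large number of regressors (their Section 6).

This paper asks how far these extensions can be taken by an estimator that runs in polynomial time. For the one-factor model under Assumptions A–E below, and subject to a standard complexity hypothesis, the limit is

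$$S\log\min(p,S)\asymp\log NT\qquad(p\ge2).$$

Unit-specific slopes are responsible for this limit, which disappears when $p=0$.

Computationally simple estimators have been developed by Chetverikov and Manresa (2022) and Mugnier (2022), whose baseline model is linear with a common slope. The closest work is in computational geometry, because a unit with its own slopes locates its factor only up to an affine subspace. Lee and Schulman (2013) studied multiplicative approximation for clustering affine subspaces. They showed that, under the exponential time hypothesis, it takes time exponential both in the number of clusters and in the dimension of the subspaces. For axis-parallel subspaces they gave a scheme with exponent $O(pS\log S)$, in our notation; see also Eiben et al. (2021). Friggstad et al. (2019) studied the hardness of $k$-means on instances with a stable optimum.

The exponential dependence on $S$ is thus anticipated for the optimization problem. However, the statistical problem raises three further difficulties.

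First, a hard optimization instance need not identify a partition. We construct hard panels in which the partition is identified, the groups are balanced and the factors are orthogonal. The loadings are equal, and each unit has at most one nonzero slope.

Second, a unit's subspace is not observed, and its own history does not estimate it. We estimate all the subspaces in polynomial time without classifying any unit.

Third, the natural search guesses the groups of $O(S)$ units, as in the core-set method of Bădoiu et al. (2002), and costs $S^{O(S)}$. We introduce a whitening step that reduces this to $p^{O(S)}$ when $p<S$.

Our contributions are an algorithm and a matching lower bound. The exponent is logarithmic in $p$ and stops growing at $p=S$. In particular, for fixed $S$ and any fixed number of factors per group, exact recovery under our assumptions takes polynomial time for every $p=o(T)$.

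Section 2 presents the model and Section 3 the algorithm. Section 4 states the results, Section 5 constructs the hard panels, and Section 6 concludes. The proofs are in the appendices.

## 2 Model

The outcome $y_{it}$ has density $\exp\{y\theta_{it}-\psi(\theta_{it})\}$ with respect to a fixed measure. The index vector of unit $i$ is

$$\theta_i=X_ib_i+F_{g_i}\lambda_i\in\mathbb R^T,\qquad i=1,\dots,N. \tag{1}$$

The observed $T\times(p+1)$ matrix $X_i$ includes a column of ones and need not have full rank. The slopes $b_i$, the loadings $\lambda_i\in\mathbb R^r$, the $T\times r$ factor matrices $F_1,\dots,F_S$ and the memberships $g_i$ are unknown. All of these, and the $X_i$, are nonrandom. Group $j$ has $N_j$ units. The numbers $S$ and $r$ are known, and $r$ is fixed.

**Example 1** For normal outcomes with unit variance, $\psi(\theta)=\theta^2/2$.

**Example 2** For logit outcomes, $\psi(\theta)=\log(1+e^\theta)$.

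**Example 3** For Poisson outcomes, $\psi(\theta)=e^\theta$.

For vectors and matrices with $T$ rows, write $\langle U,V\rangle=\operatorname{tr}(U'V)/T$ and $\|V\|^2=\langle V,V\rangle$. The Euclidean norm on $\mathbb R^r$ is $|\cdot|$. Let $P_i$ be the projection on the columns of $X_i$, and put

$$M_i=I-P_i,\qquad z_i=M_i\theta_i=M_iF_{g_i}\lambda_i .$$

Running times count bit operations. The regressors are rationals of length polynomial in $NT$, and continuous outcomes are recorded to accuracy $1/(NT)$. Logarithms are to base two from now on.

## 3 Estimation

The procedure uses the constants $c$ and $K$ of Section 4.1.

### 3.1 Removing the noise

Let $\tilde\psi$ be the continuously differentiable function that equals $\psi$ on $[-K,K]$ and has second derivative one elsewhere. Define the convex losses

$$\ell_i(v)=\frac1T\sum_{t=1}^T\{\tilde\psi(v_t)-y_{it}v_t\},\qquad \bar\ell_i(v)=\min_b\ell_i(v+X_ib).$$

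Fix a small $\rho>0$, a large integer $J$, and a finite rational $\rho$-net $\Lambda$ of the ball $\{|\lambda|\le K\}$.

Given a sequence $(k_1,\mu_1),\dots,(k_J,\mu_J)$ of units and points of $\Lambda$, start from the zero $T\times r$ matrix. At stage $s$, take a gradient step of size $J^{-1/2}$ on $H\mapsto\bar\ell_{k_s}(H\mu_s)$ and project on $\{\|H\|^2\le r\}$. Gradients refer to $\langle\cdot,\cdot\rangle$. Return the average of the $J$ points at which gradients were taken.

Let $\mathcal L_i$ collect the results for all sequences that avoid unit $i$. Set

$$\hat z_i=M_i\hat H\hat\mu,\qquad(\hat H,\hat\mu)\in\operatorname*{argmin}_{H\in\mathcal L_i,\ \mu\in\Lambda}\bar\ell_i(H\mu). \tag{2}$$

### 3.2 Searching for the groups

Say that $H$ *covers* unit $i$ if $\min_{\lambda\in\mathbb R^r}\|\hat z_i-M_iH\lambda\|\le c/2$.

**Estimation algorithm**

**Step 1.** Compute $\hat z_1,\dots,\hat z_N$.

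**Step 2.** Take a binary string of length $B$, and set $H_1=\dots=H_S=0$.

**Step 3.** If every unit is covered by some $H_j$, assign each unit to such a $j$ and stop. Otherwise let $i$ be the first uncovered unit. Read a group $j$ and a nonzero $\mu\in\Lambda$ from the string, and make the Kaczmarz-type update

$$H_j\leftarrow H_j+(\hat z_i-M_iH_j\mu)\,\mu'/|\mu|^2. \tag{3}$$

**Step 4.** Repeat Step 3. If the string is exhausted or invalid, return to Step 2 with the next string. If no string remains, return an arbitrary partition.

The group $j$ is read as follows. One bit says whether it is the first group not yet updated. If it is not, the *plain code* gives $j$ in $\lceil\log S\rceil$ bits.

When $r=1$ and $p<S$, we use a *short code* instead. Let $w_j$ be the value of $H_j$ after its first update. Let $W=\sum_jw_jw_j'/T$, summed over the groups updated so far, and let $Q_i$ be the projection on the span of $(X_i,\hat z_i)$. With $a_0=c^2/K^2$, define

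$$R_s=(I+2^{-s}W)^{-1},\qquad \mathcal E_{i,s}=\{j:\|Q_iR_sw_j\|\ge a_0/4\},\qquad s=0,1,\dots \tag{4}$$

The short code gives $s$ in unary and then the position of $j$ in $\mathcal E_{i,s}$ in binary. The matrix $R_s$ shrinks directions shared by many $w_j$, which keeps the list short.

## 4 Asymptotic properties

### 4.1 Assumptions

The constants $0<c\le1\le K$ do not depend on $N,T,S$ or $p$.

**Assumption A: Common factors**

(A1): $F_j'F_j/T=I_r$, and each column of $F_j$ sums to zero.

(A2): The eigenvalues of $(F_1,\dots,F_S)'(F_1,\dots,F_S)/T$ are at most $K$.

**Assumption B: Loadings and indices**

For all $i$ and $t$, $|\lambda_i|\le K$ and $|\theta_{it}|\le K$.

**Assumption C: Outcomes**

The $y_{it}$ are independent. The family is nondegenerate, and $[-K,K]$ lies in the interior of its natural parameter space. On this interval, $\psi$ and $\psi'$ are computable in polynomial time.

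**Assumption D: Predictors**

(D1): $\|z_i\|\ge c$ for every $i$.

(D2): For every $j$ and every $T\times r$ matrix $V$ whose columns sum to zero,

$$\frac1{N_j}\sum_{i:g_i=j}\|M_iV\lambda_i\|^2\ge c\|V\|^2 .$$

**Assumption E: Identification of the partition**

If $T\times r$ matrices $H_1,\dots,H_S$ and memberships $\tilde g_i$ satisfy $\min_\lambda\|z_i-M_iH_{\tilde g_i}\lambda\|\le c$ for every $i$, then $\tilde g=g$ up to relabeling.

**Remark 1** Centering in A1 is a normalization, since each unit has an intercept. Assumption D1 plays the part of B2 and D2 in Ando and Bai (2022), and D2 plays the part of their D3. Assumption A2 holds with $K=S$ when $S$ is fixed. Assumption E is not in their list, but a condition of this kind is indispensable. For instance, a unit of group 1 whose regressors include $F_1-F_2$ can equally well be placed in group 2.

### 4.2 Asymptotic results

In this subsection,

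$$T\to\infty,\qquad\min_jN_j\to\infty,\qquad p=o(T),\qquad\log N=o(T^{1/3}). \tag{5}$$

Convergence is uniform over the models that satisfy the assumptions. Constants may depend on $c,K,r$ and the family.

**Theorem 1 : Estimation without classification.** *Suppose that A1, B, C, D2 and (5) hold. For each fixed $\eta>0$, there are constants $\rho\le\eta$ and $J$ such that*

$$P\Big(\max_i\|\hat z_i-z_i\|\le\eta\Big)\to1 .$$

*The computation takes time polynomial in $NT$, with an exponent that does not depend on $S$ or $p$.*

Thus the nonlinearity and the noise can be handled in polynomial time. The next theorem bounds the cost of finding the partition.

**Theorem 2 : Exact recovery.** *Suppose that Assumptions A–E and (5) hold. For suitable $\rho$, $J$ and $B$, the algorithm returns the true partition with probability approaching one. For a constant $C$, its running time is at most*

*(a) $S^{CS}(NT)^C$ with the plain code, in which case A2 is not needed;*

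*(b) $\min(p,S)^{CS}(NT)^C$ if $r=1$ and $p\ge2$.*

*If $r=1$ and $p=0$, a version without the search succeeds in time $(NT)^C$.*

### 4.3 The lower bound

The *randomized exponential time hypothesis* states that, for some $\sigma>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\sigma n})$.

Index the dimensions by $S$, and write $q_S=\min(p_S,S)$. Call a sequence $(p_S,N_S,T_S)$ *regular* if it is computable in time polynomial in $S$ and, for all large $S$,

$$2\le p_S\le T_S,\qquad q_S\le q_{S+1},\qquad q_{2S}\le q_S^2,\qquad\min(N_S,T_S)\ge4S^2 .$$

This allows $p$ to be a constant, a power of $\log S$, or a power of $S$. Let $\mathcal M_S$ be the class of models with these dimensions and $r=1$ that satisfy Assumptions A–E with $c=1/50$ and $K=3$, and whose group sizes differ by at most one.

**Theorem 3 : Computational lower bound.** *Assume the randomized exponential time hypothesis, and consider any of Examples 1–3. There are $\gamma,\delta>0$ such that the following holds for every regular sequence with $N_ST_S\le q_S^{\gamma S}$ for large $S$. No randomized algorithm with running time at most $q_S^{\gamma S}$ achieves either of the following with probability at least $2/3$, for all large $S$ and all models in $\mathcal M_S$:*

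*(i) at most $\delta N$ units are misclassified, up to relabeling;*

*(ii) $S^{-1}\sum_j\|\hat F_j-F_j\|^2\le\delta$, up to relabeling and signs.*

*This remains true if the algorithm is also given $\theta_1,\dots,\theta_N$.*

The theorem applies to every estimator, whether or not it is based on the likelihood. It covers average consistency of the factors and of the memberships, as well as exact recovery. Combining Theorems 2 and 3 gives the boundary directly.

**Corollary 1 : The polynomial-time boundary.** *Consider Examples 1–3 and the classes $\mathcal M_S$ along a regular sequence that satisfies (5). If $S\log q_S=O(\log NT)$, exact recovery is possible in polynomial time. If $S\log q_S/\log NT\to\infty$, exact recovery remains statistically possible. In that case, under the randomized exponential time hypothesis, no polynomial-time estimator has a misclassification rate that vanishes in probability uniformly over $\mathcal M_S$.*

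## 5 The hard panels

An *exact-one system* is a list of constraints on binary variables, each requiring that exactly one of two or three distinct variables equal 1. We encode a system that has a unique solution as a panel.

### 5.1 Candidates and types

Distribute the constraints over $S$ *nodes*, with at most $k$ at each node and with repetition allowed. A *local solution* of node $a$ is an assignment to its variables that satisfies its constraints. A node without constraints has one local solution, the empty assignment.

Give the local solutions of each node distinct *labels* in $\{1,\dots,S\}$. A *candidate* is a pair $(a,u)$ such that $u$ labels a local solution of $a$. The solution of the system determines one *true candidate* at each node. Call the labeling *good* if the $S$ true candidates have distinct labels.

For each variable $x$, list the nodes that contain it and join consecutive nodes by a *link*. A node has at most $6k$ links. We define three kinds of sets of candidates, called *types*.

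- The *node type* $a$ contains all candidates at node $a$.
- The *label type* $u$ contains all candidates with label $u$.
- A link between $a$ and $a'$ for the variable $x$ has two *link types*. One contains the candidates at $a$ with $x=1$ and those at $a'$ with $x=0$. The other contains the remaining candidates at $a$ and $a'$.

Under a good labeling, each type contains exactly one true candidate. One type of each link contains the true candidate at $a$, and the other contains the true candidate at $a'$.

### 5.2 Regressors and indices

Let $T'$ be the largest power of two not exceeding $T$. Take distinct nonconstant Walsh vectors of length $T'$, padded with zeros: one vector $\xi_a$ for each node, one $\zeta_u$ for each label, and one $\chi_{au}$ for each candidate. They are mutually orthogonal and sum to zero. Put

$$\phi_{au}=\xi_a+\zeta_u+\chi_{au}.$$

For a type $E$, fix any $e_0\in E$. A unit of type $E$ has

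$$\theta_i=\phi_{e_0},\qquad X_i=\big(\mathbf 1,\ (\phi_e-\phi_{e_0})_{e\in E\setminus\{e_0\}}\big), \tag{6}$$

with zero columns added to reach $p$ regressors.

Give each link type $\nu=\lfloor N/(20kS)\rfloor$ units, and give each label type $\lfloor N/(3S)\rfloor$ units. Choose integers $N_a$ that sum to $N$ and differ by at most one. If node $a$ has $l_a$ links, give its node type $N_a-\lfloor N/(3S)\rfloor-\nu l_a$ units. None of these steps uses the solution of the system.

**Proposition 1 : The panels satisfy the assumptions.** *Suppose that the system has a unique solution, the labeling is good, and each type has at most $p+1$ elements. Let $k\le\log S$ and $\min(N,T)\ge4S^2$, with $S$ large. Then (6) defines a model in $\mathcal M_S$. Its factors are the normalized vectors $\phi_{au}$ of the true candidates, and each unit belongs to the true candidate in its type.*

**Remark 2** The slope vectors in these panels have at most one nonzero entry, so imposing sparsity does not remove the obstacle. Nor does identification rest on a few units. Appendix C shows that any $S$ vectors that are not close to the true factors, up to location and scale, fail to fit an entire type. Each type has at least $\lfloor N/(20kS)\rfloor$ units.

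## 6 Concluding remarks

The two extensions suggested by Ando and Bai (2022) have very different costs. Under our assumptions, $p$ can be nearly of order $T$ at polynomial cost when $S$ is fixed. Under the randomized exponential time hypothesis, two unit-specific slopes already limit $S$ to the order $\log NT$.

The lower bound is a worst case over designs. A polynomial-time consistency theorem beyond this range must use restrictions that exclude the panels of Section 5. Our algorithm establishes the rate and is not intended for practice, since its polynomial exponent is large. We have not proved a lower bound for $p=1$, or the sharp dependence on $p$ when $r\ge2$.

## Appendix A: Proof of Theorem 1

In this appendix, $C$ denotes constants that do not depend on $\rho\le1$ or $J$. Let $\varepsilon_i=y_i-\psi'(\theta_i)$. By Assumptions B and C, its entries are independent, centered and uniformly subexponential.

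*Concentration.* We use the following inequality of Talagrand (1996). If $U$ has independent coordinates in $[-1,1]$ and $h$ is convex and 1-Lipschitz in the Euclidean norm, then

$$P(|h(U)-\operatorname{med}h(U)|\ge t)\le4e^{-t^2/16}.$$

Let $\Pi$ be a fixed orthogonal projection of rank $d$, so that $E\|\Pi\varepsilon_i\|^2\le Cd/T$. Clipping the entries of $\varepsilon_i$ at $\pm T^{1/3}$ changes the vector with probability at most $CTe^{-T^{1/3}/C}$. For large $T$, the norm of the projected clipped vector therefore has median at most $C\sqrt{d/T}$. Talagrand's inequality gives

$$P\big(\|\Pi\varepsilon_i\|>C\sqrt{d/T}+t\big)\le4e^{-t^2T^{1/3}/16}+CTe^{-T^{1/3}/C}.$$

By (5), we may take a union bound over $N^{O(1)}$ such events for fixed $t$. Hence, with probability approaching one,

$$\|\varepsilon_i\|\le C,\quad\|P_i\varepsilon_i\|\le\rho,\quad|\langle M_i\varepsilon_i,M_k\varepsilon_k\rangle|\le\rho,\quad|\langle\varepsilon_i,M_iH\mu-z_i\rangle|\le\rho \tag{7}$$

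for all $i\ne k$, $H\in\mathcal L_i$ and $\mu\in\Lambda$. For the last two bounds, condition on the other units and use rank-one projections. The list $\mathcal L_i$ is independent of $y_i$. We now fix data that satisfy (7).

*The profile loss.* There is a constant $\kappa>0$ with $\kappa\le\tilde\psi''\le1/\kappa$ almost everywhere. Given $v$, put $d=M_iv-z_i$. The vectors $v+X_ib$ are exactly the vectors $\theta_i+d+w$ with $w$ in the column space of $X_i$. Expand $\ell_i$ around $\theta_i$. Minimizing over $w$ for the lower bound, and taking $w=0$ for the upper bound, gives

$$\frac\kappa2\|d\|^2-\frac{\rho^2}{2\kappa}\ \le\ \bar\ell_i(v)-\ell_i(\theta_i)+\langle\varepsilon_i,d\rangle\ \le\ \frac1{2\kappa}\|d\|^2. \tag{8}$$

The convex functions $\bar\ell_i-\ell_i(\theta_i)$ are thus uniformly bounded on each ball of fixed radius. It follows that their gradients are also uniformly bounded on such balls.

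*The list contains a good approximation.* Fix $i$, write $F=F_{g_i}$, and let $G$ be its group with $i$ removed. Choose $\bar\lambda_k\in\Lambda$ within $\rho$ of $\lambda_k$, and define

$$L(H)=\frac1{|G|}\sum_{k\in G}\{\bar\ell_k(H\bar\lambda_k)-\ell_k(\theta_k)\}.$$

By (7), for large $|G|$,

$$\Big\|\frac1{|G|}\sum_{k\in G}M_k\varepsilon_k\lambda_k'\Big\|^2\le C(|G|^{-1}+\rho)\le C\rho .$$

For large $|G|$, Assumption D2 also holds on $G$ with constant $c/2$. Together with (8), these facts yield

$$L(F)\le C\rho,\qquad L(H)\ge\frac{\kappa c}4\|H-F\|^2-C\sqrt\rho \tag{9}$$

whenever $\|H\|^2\le r$ and the columns of $H$ sum to zero. All iterates have these properties, because the gradient of $\bar\ell_k$ lies in the range of $M_k$.

We now use the usual stochastic gradient argument (Nemirovski et al., 2009). Draw $k_1,\dots,k_J$ independently and uniformly from $G$, and set $\mu_s=\bar\lambda_{k_s}$. By convexity and the gradient bound, the iterates satisfy

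$$E\|H^{(s)}-F\|^2\le E\|H^{(s-1)}-F\|^2-2J^{-1/2}E\{L(H^{(s-1)})-L(F)\}+C/J .$$

Summing over $s$ shows that their average $\bar H$ has $EL(\bar H)-L(F)\le CJ^{-1/2}$. By (9), some $H\in\mathcal L_i$ therefore satisfies $\|H-F\|^2\le C(\sqrt\rho+J^{-1/2})$.

Compare the minimizer in (2) with $(H,\bar\lambda_i)$, using (8) and the last bound in (7). This gives

$$\|\hat z_i-z_i\|^2\le C(\sqrt\rho+J^{-1/2}),$$

which is at most $\eta^2$ for suitable constants $\rho$ and $J$.

*Computation.* Each list has at most $(N|\Lambda|)^J$ elements. The minimization defining $\bar\ell_i$ has condition number at most $\kappa^{-2}$ as a problem in $w=X_ib$. Gradient descent therefore computes $\bar\ell_i$ and its gradient to accuracy $\rho$ in polynomial time. Such errors add only $O(\rho)$ to the bounds above. The same is true of the rounding of outcomes, and of rounding each iterate by at most $\rho/J$ within the centered ball. ∎

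## Appendix B: Proof of Theorem 2

Apply Theorem 1 with $\eta=ca_0/16$, and suppose that $\max_i\|\hat z_i-z_i\|\le\eta$. If any run stops in Step 3, its matrices fit every $z_i$ within $c/2+\eta\le c$. Its partition is then correct by Assumption E. It remains to exhibit one short string whose run stops.

*The reference run.* Consider the run in which every instruction names the true group of the uncovered unit, together with a point $\mu\in\Lambda$ satisfying $|\mu-\lambda_i|\le\rho\le\eta$. Number the true groups in order of first appearance. Assumption D1 gives $|\lambda_i|\ge c$, so $c/2\le|\mu|\le K$.

Put $D=H_j-F_j$ and $e=\hat z_i-M_iF_j\mu$. Then $e=M_ie$ and $\|e\|\le2\eta$. The update (3) replaces $D$ by

$$D^+=\big(D-M_iD\mu\mu'/|\mu|^2\big)+e\mu'/|\mu|^2 .$$

The two terms are orthogonal, so

$$\|D^+\|^2=\|D\|^2-\frac{\|M_iD\mu\|^2-\|e\|^2}{|\mu|^2}.$$

Because unit $i$ is uncovered, $\|M_iD\mu\|\ge c/2-2\eta$. Thus $\|D\|^2$ falls by at least $(c^2/4-2c\eta)/K^2\ge a_0/8$. It starts at $r$, so each group is updated at most $8r/a_0$ times.

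The reference run therefore stops after $O(S)$ updates. Its plain code has $O(S\log 2S)$ bits, and each run uses polynomially many rational linear-algebra operations. This proves (a), and also (b) when $p\ge S$.

*The short code.* Let $r=1$ and write $f_j=F_j$. If $a$ is the unit used for the first update of group $j$, then

$$\|w_j-M_af_j\|\le4\eta/c=a_0/4 .$$

Since $\|M_af_j\|^2\ge a_0$ by D1 and B, we obtain

$$\|w_j\|\le2,\qquad\langle w_j,f_j\rangle\ge3a_0/4 .$$

Let $d_j=\sum_l\langle f_j,w_l\rangle^2$, summed over all groups ever updated in the reference run. Assumption A2 gives

$$\sum_jd_j\le K\sum_l\|w_l\|^2\le4KS .$$

Let $s_j$ be the least nonnegative integer with $2^{-s_j}d_j\le a_0^2/64$. Then $s_j\le C+\log(1+d_j)$, so $\sum_js_j=O(S)$.

Consider a later update of group $j$, by unit $i$, and put $s=s_j$. The inequality $\{x/(1+x)\}^2\le x$ for $x\ge0$ gives

$$\|(I-R_s)f_j\|^2\le2^{-s}\langle f_j,Wf_j\rangle\le2^{-s}d_j\le a_0^2/64 .$$

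Also, $\|f_j-Q_if_j\|\le\|M_if_j-\hat z_i/\lambda_i\|\le a_0/16$. Since $R_s$ is a symmetric contraction,

$$\|Q_iR_sw_j\|\ge\langle Q_if_j,R_sw_j\rangle\ge\frac{3a_0}4-2\cdot\frac{a_0}8-2\cdot\frac{a_0}{16}>\frac{a_0}4 .$$

Hence $j\in\mathcal E_{i,s}$.

To bound the length of this list, note that the eigenvalues of $R_sWR_s$ are at most $2^s/4$ and that $Q_i$ has rank at most $p+2$. Summing over the groups updated so far,

$$\sum_l\|Q_iR_sw_l\|^2=\operatorname{tr}(Q_iR_sWR_s)\le(p+2)2^s/4 .$$

Thus $|\mathcal E_{i,s}|\le4(p+2)2^s/a_0^2$. An update of group $j$ costs $O(s_j+\log p)$ bits, and each group has $O(1)$ updates. Therefore $B=O(S\log p)$ suffices, which proves (b).

*The case $p=0$.* All $M_i$ now coincide. If $i$ and $a$ are in the same group, then

$$\|\hat z_i-(\lambda_i/\lambda_a)\hat z_a\|\le\eta(1+K/c)\le c/2 .$$

Open a new group with $H_j=\hat z_i$ whenever a unit is uncovered. No true group is opened twice, so every unit is covered after at most $S$ steps. ∎

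## Appendix C: Proof of Proposition 1

Let $\omega=\sqrt{T'/T}\in(2^{-1/2},1]$. In the norm $\|v\|_*=\|v\|/\omega$, the Walsh vectors are orthonormal. Coordinates below refer to these vectors.

*Assumptions A–C and the group sizes.* If $e$ is the true candidate in $E$, then $\theta_i=\phi_e-(\phi_e-\phi_{e_0})$. This is (1) with factor $\phi_e/(\sqrt3\omega)$, loading $\sqrt3\omega$, and at most one nonzero slope. The true factors are orthogonal because the labeling is good, and $|\theta_{it}|\le3$. Assumptions A–C follow.

The group of the true candidate $(a,u)$ consists of node type $a$, label type $u$, and one type from each link at $a$. Its size is $N_a$. The link types contribute at most $0.3N/S$ units. For large $S$, the node type and the label type therefore each have at least $\max(N_a,N/S)/4$ units.

*Assumption D.* Let $\mathcal A_E$ be the affine hull of $\{\phi_e:e\in E\}$. For a unit of type $E$ and any centered vector $h$,

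$$\|z_i-M_ih\|_*=\operatorname{dist}_*(h,\mathcal A_E). \tag{10}$$

On $\mathcal A_E$, either one $\xi$- or $\zeta$-coordinate equals 1, or two $\xi$-coordinates sum to 1. Hence

$$\operatorname{dist}_*(0,\mathcal A_E)\ge2^{-1/2}. \tag{11}$$

This gives $\|z_i\|\ge1/2$, which proves D1.

For D2, let $v$ be centered. Let $v_1$ and $v_2$ be its projections on the regressors of node type $a$ and label type $u$, and put $\Delta_l=\|v-v_l\|$. Half of the squared norm of $v_1$ lies in the $\zeta$-coordinates, on which $v_2$ vanishes. So $\|v_1\|\le\sqrt2\|v_1-v_2\|$, and $\|v\|\le3(\Delta_1+\Delta_2)$. The left side of D2 is therefore at least

$$\tfrac14\cdot3\omega^2(\Delta_1^2+\Delta_2^2)\ge\|v\|^2/48 .$$

*Assumption E.* Set $\tau=1/20$, so that $c/\omega<\tau$. Say that a centered vector $h$ *fits* $E$ if some multiple of $h$ is within $\tau$ of $\mathcal A_E$ in $\|\cdot\|_*$. By (11), that multiple is nonzero.

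Let $h_1,\dots,h_S$ and $\tilde g$ be as in Assumption E. We may center the $h_j$. By (10), every type is then fitted by some $h_j$.

Suppose that $h$ fits both $E$ and $E'$. Then $\lambda h$ and $\lambda'h$ are within $\tau$ of some $v\in\mathcal A_E$ and $v'\in\mathcal A_{E'}$. Order the two types so that $|\lambda'|\le|\lambda|$. With $t=\lambda'/\lambda$,

$$\|tv-v'\|_*\le2\tau. \tag{12}$$

For two distinct node types, one $\xi$-coordinate of $tv-v'$ would equal $-1$, contradicting (12). The same argument applies to two distinct label types. There are $S$ vectors and $S$ types of each of these kinds. Hence each $h_j$ fits exactly one node type and one label type, and different $h_j$ fit different ones.

Suppose that $h$ fits node type $a$ and label type $u$. Nodes and labels enter symmetrically, so we may take $E'$ in (12) to be the label type. The $\zeta_u$-coordinate of $v'$ is 1, so that of $v$ is nonzero. Thus $(a,u)$ is a candidate.

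Write $v'=\sum_{a'}\pi_{a'}\phi_{a'u}$, where $\sum_{a'}\pi_{a'}=1$. The $\zeta_u$- and $\chi_{au}$-coordinates of $tv$ are equal, so (12) gives $|1-\pi_a|\le4\tau$. For $a'\ne a$, the $\xi_{a'}$- and $\chi_{a'u}$-coordinates of $tv$ vanish, so $2\sum_{a'\ne a}\pi_{a'}^2\le4\tau^2$. Consequently,

$$\|v'-\phi_{au}\|_*^2=2(1-\pi_a)^2+2\sum_{a'\ne a}\pi_{a'}^2\le36\tau^2 .$$

After rescaling $h$, we have $\|h-\phi_{au}\|_*\le7\tau$. We say that $h$ *selects* $(a,u)$.

Such an $h$ can fit only types that contain $(a,u)$. For any other type $E$, the $\chi_{au}$-coordinate vanishes on $\mathcal A_E$, so a fitting multiple $\lambda h$ would have $|\lambda|(1-7\tau)\le\tau$. This would give

$$\operatorname{dist}_*(0,\mathcal A_E)\le\tau+\frac{\tau(\sqrt3+7\tau)}{1-7\tau}<\frac14,$$

contrary to (11).

The selected candidates, one at each node, therefore meet every type. Meeting both types of a link forces its two nodes to agree on the linked variable. The selected local solutions thus form a solution of the system, and by uniqueness they are the true candidates. Each type contains only one true candidate, so $\tilde g=g$ up to relabeling. ∎

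## Appendix D: Proof of Theorem 3

**Lemma 1.** *Under the randomized exponential time hypothesis, there is a $\sigma_0>0$ with the following property. No randomized algorithm running in time $O(2^{\sigma_0n})$ solves every uniquely solvable exact-one system of $n$ constraints with probability at least $2/3$.*

*Proof.* We use two published results.

- If 3-SAT restricted to formulas with at most one solution is decidable in randomized time $O(2^{\epsilon v})$ for every $\epsilon>0$, where $v$ is the number of variables, then so is 3-SAT (Calabro et al., 2008).
- For every $\epsilon>0$, a 3-CNF formula can be converted, in time $2^{\epsilon v}v^{O(1)}$, into at most $2^{\epsilon v}$ 3-CNF formulas on the same variables. Each has at most $C(\epsilon)v$ clauses, and the union of their solution sets is the original solution set (Impagliazzo et al., 2001).

The second conversion preserves the property of having at most one solution.

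Introduce a variable $\bar x$ for the negation of each $x$, with the constraint $x+\bar x=1$. Pad short clauses by repeating a literal. Replace each clause $l_1\vee l_2\vee l_3$ by

$$l_1+t_1+t_2=1,\qquad l_2+t_1+t_3=1,\qquad t_2+t_3+t_4=1,\qquad t_1+\bar l_3+t_5=1,$$

where $t_1,\dots,t_5$ are new binary variables. Given $l_1$ and $l_2$, the first three equations have a unique solution, in which $t_1=\bar l_1\bar l_2$. The fourth is solvable, uniquely, exactly when the clause holds.

This conversion preserves the number of solutions and has linear size. If the lemma failed for every $\sigma_0$, the two cited results would therefore contradict the hypothesis. ∎

Suppose now that an algorithm achieves (i) or (ii). Fix a small $\epsilon\in(0,1)$, to be chosen in terms of $\sigma_0$, and take a uniquely solvable system with $n$ constraints, where $n$ is large.

Put $\Gamma(S)=S\log q_S$. By regularity, $\Gamma$ is eventually increasing and $\Gamma(2S)\le4\Gamma(S)$. Let $S_1$ be the least $S$ with $\Gamma(S)\ge8n$. Then $S_1\to\infty$ and $\Gamma(S_1)\le32n$.

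*Case 1: $S_1\le\epsilon n$.* Take $S=S_1$, so that $\log q_S\ge8$. Let

$$k=\lfloor\log_3(q_S/2)\rfloor\ge\tfrac14\log q_S,\qquad m=3^k\le q_S/2 .$$

Form $\lfloor S/m\rfloor$ disjoint blocks, each with $m$ nodes and $m$ labels. They contain at least $S/2$ nodes, so they can hold $kS/2\ge n$ constraints. Each leftover node has no constraint and receives its own leftover label.

A node has at most $m$ local solutions. Number them, and label them within the block using an independent uniform cyclic shift modulo $m$. This device for turning a solution into a permutation follows Lokshtanov et al. (2018). The labeling is good with probability

$$(m!/m^m)^{\lfloor S/m\rfloor}\ge e^{-S}\ge e^{-\epsilon n}.$$

Each type has at most $2m\le p_S$ elements.

*Case 2: $S_1>\epsilon n$.* Take $S=3n$, $k=1$ and $m=3$. Place each constraint at all three nodes of one block. Number its local solutions in the same way at these nodes, and use the shifts $0,1,2$. The labeling is always good.

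A variable equals 1 in one local solution of a constraint and equals 0 in at most two. Each type therefore has at most $3\le p_S+1$ elements. Moreover, $\Gamma(\lfloor\epsilon n\rfloor)<8n$, so repeated doubling gives $\Gamma(3n)\le C_\epsilon n$, where $C_\epsilon\ge32$ depends only on $\epsilon$.

*Running the algorithm.* Set $\gamma=\epsilon/C_\epsilon$. In both cases, $q_S^{\gamma S}\le2^{\epsilon n}$. Construct (6) with the dimensions $(p_S,N_S,T_S)$, abandoning the trial if some type is empty.

The indices are known and lie in $\{0,\pm1,\pm3\}$. The recorded outcomes can therefore be simulated, to total variation error $1/100$, in time polynomial in $NT$. Run the algorithm on these data, together with the indices, for at most $q_S^{\gamma S}$ steps. If the labeling is good, Proposition 1 shows that it achieves its goal with probability at least $1/2$.

*Decoding.* Under (i), give each node type and each label type the estimated group that is most frequent among its units. Each such type has at least $N/(4S)$ units, so at most $8\delta S$ of them receive a wrong group. Match each node to a label with the same estimated group, choosing arbitrarily if there is no unique match. Each wrong type spoils at most two nodes.

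Under (ii), at most $16\delta S$ estimates are at distance $1/4$ or more from their factors. In the normalized Walsh system, a true factor has a single nonzero $\chi$-coordinate, equal to $1/\sqrt3>1/2$. For each remaining estimate, the largest absolute $\chi$-coordinate therefore identifies its true candidate. Give each node a candidate identified in this way, choosing arbitrarily if there is not exactly one. Each bad estimate spoils at most two nodes.

In either case we obtain the true candidate at all but $32\delta S$ nodes. Try every modification of at most that many nodes, and check whether the result solves the system. With $h_2$ denoting binary entropy and $\delta\le1/64$, the number of modifications is at most

$$2^{Sh_2(32\delta)+32\delta S\log m}.$$

Since $S\le3n$ and $S\log m\le32n$, this is at most $2^{\epsilon n}$ for a small $\delta$ that depends only on $\epsilon$.

Repeat the entire trial $\lceil4e^{\epsilon n}\rceil$ times. The solution is found with probability at least $1-e^{-2}>2/3$. The total time is $2^{O(\epsilon n)}n^{O(1)}$, with an absolute constant in the first exponent. For sufficiently small $\epsilon$, this contradicts Lemma 1. ∎
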